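\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,url}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{A coin toss yields both a bias of screening and a reversal of signal-posterior monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the main theorem of \cite{heinsalu2019} (H). By that theorem, for any bounded interval there is an additive unimodal noise such that, for every prior with that support, a lower signal leads to a stochastically better posterior than a higher one. The same posteriors arise when a second signal is screened with cutoffs. Here the noise in the second signal is a fair coin toss, and dominance follows from the fact that one probability lies strictly between $1/2$ and $1$.

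As in H's proof, the two signals are matched at cutoffs at or above the top of the support. A second short construction, with unbounded noise and a non-additive screening signal, matches them at every real cutoff.
\end{abstract}

\section{Introduction}

\cite{lagziel2019} (LL) show that when a bounded variable is screened using a noisy measurement, raising the cutoff can lower the mean of the accepted values. \cite{chambers2011} (CH) find an additive noise under which, for all priors with a given bounded support, the posterior after a low signal first order stochastically dominates (FOSDs) the posterior after a high one. Theorem~1 of \cite{heinsalu2019} (H) joins these results: it reproduces a reversal of the CH type by cutoffs on a second signal.\footnote{Result numbers and descriptions of H's proofs refer to the arXiv version. The revised journal version was not consulted.}

H follows CH in starting from a pdf made of a triangle and a rectangle. He integrates the numerator and the denominator of the posterior by parts, compares the resulting integrals, and then converts the pdf into the cdf of a screening signal. The present note starts from the screening problem, where a noise with two equally likely values is enough. The pdf is then read off from this noise. The proof uses no integration by parts, no estimate of an integral and no theorem on stochastic orders.

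The ingredients have precedents. LL use noise with a few values, one of them large enough to let everyone pass (see the proof of Lemma~2 in their online appendix), although they adapt the noise to the prior and compare means. The flat stretch of the pdf that makes the high signal uninformative comes from CH, and identifying a pdf with a tail probability is H's idea. The contribution here is that one fixed coin toss proves the whole theorem, for all priors at once, and removes the calculation.

Section~\ref{sec:proof} contains the proof and can be read alone. H's statement does not specify the cutoffs at which the two signals agree, and his proof covers those at or above the top of the support. Section~\ref{sec:limit} shows that some restriction is unavoidable for noise bounded below, such as his. Section~\ref{sec:all} removes the restriction by using unbounded noise, so the theorem is proved under either reading.

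\section{The proof by a coin toss}
\label{sec:proof}

The variable of interest $X$ has cdf $F_X$. An independent additive signal is $Z=X+\tilde\epsilon$, where $\tilde\epsilon$ is independent of $X$ and has pdf $f$, so that $f_{Z|X}(z|x)=f(z-x)$. A pdf is unimodal if it weakly increases up to some point and weakly decreases after it. An observation with likelihood $\ell(x)$ leads to the posterior cdf
\begin{equation}
\label{bayes}
w\mapsto\frac{\mathbb{E}[\ell(X)\mathbf{1}_{X\leq w}]}{\mathbb{E}[\ell(X)]},
\end{equation}
defined when the denominator is positive. This is written $F_{X|Z}(\cdot|z)$ for $\ell(x)=f(z-x)$, and $F_{X|S}(\cdot|S\geq z)$ for $\ell(x)=\Pr(S\geq z|X=x)$. Proportional likelihoods give the same posterior.

The following is H's Theorem~1, with a slightly weaker assumption on $X$ and with symmetric noise.

\begin{thm}
\label{thm:main}
Given $a<b$, there are a symmetric unimodal pdf $f$ with bounded support and a two-valued random variable $N$ with the following property. Let the support of $X$ have minimum $a$ and maximum $b$; for example, let it be $[a,b]$. Put $Z=X+\tilde\epsilon$ and $S=X+N$, where $\tilde\epsilon$ has pdf $f$ and both noises are independent of $X$. Then
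\begin{enumerate}
\item[(i)] $F_{X|Z}(w|b)<F_X(w)=F_{X|Z}(w|2b-a)$ for all $w\in(a,b)$, so the posterior at $b$ strictly FOSDs the posterior at $2b-a$;
\item[(ii)] $F_{X|S}(\cdot|S\geq z)=F_{X|Z}(\cdot|z)$ for all $z\geq b$ at which either side is defined.
\end{enumerate}
\end{thm}

\begin{proof}
Change units so that $a=0$ and $b=1$. Then $0<F_X(w)<1$ for $w\in(0,1)$. Let $N$ be $\frac12$ or $2$ with equal probability, and set
\[
f(t):=\tfrac25\Pr(N\geq|t|)=\tfrac15\mathbf{1}_{|t|\leq1/2}+\tfrac15\mathbf{1}_{|t|\leq2}.
\]
This is a symmetric unimodal pdf. If $z\geq1\geq x$, then $f(z-x)=\frac25\Pr(x+N\geq z)$, which proves (ii). It therefore suffices to check (i) for the cutoffs $1$ and $2$.

The event $S\geq2$ is the event $N=2$. It is independent of $X$, so its posterior is the prior.

The event $S\geq1$ has probability $\frac12$ given any $x<\frac12$ and probability $1$ given any $x\geq\frac12$. Both cases occur with positive probability, so $q:=\Pr(S\geq1)$ lies strictly between $\frac12$ and $1$. Hence
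\begin{align*}
\Pr(X\leq w|S\geq1)&=\frac{\Pr(X\leq w)}{2q}<\Pr(X\leq w) &&\text{for } 0<w<\tfrac12,\\
\Pr(X>w|S\geq1)&=\frac{\Pr(X>w)}{q}>\Pr(X>w) &&\text{for } \tfrac12\leq w<1.\qedhere
\end{align*}
\end{proof}

In words, the high cutoff accepts only the lucky, who are a random sample of the population. The low cutoff also accepts those of the unlucky who are in the upper half of the interval.

The reversal does not depend on a convention for conditioning on the null events $Z=1$ and $Z=2$. Every $z\in(\frac32,2]$ leaves the prior unchanged. Every $z\in[1,\frac32)$ strictly improves it, by the same argument with the dividing point $\frac12$ replaced by $z-\frac12$.

The noise $\tilde\epsilon$ is symmetric, quasiconcave, bounded and has mean zero, so Theorem~\ref{thm:main} also yields the result of CH. The inequality of LL, which is Corollary~2 in H, follows as well.

\begin{cor}
\label{cor:mean}
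If $X$ is bounded and not a.s.\ constant, then for some two-valued $N$ independent of $X$ and some $b_1<b_2$,
\[
\mathbb{E}[X|X+N\geq b_1]>\mathbb{E}[X]=\mathbb{E}[X|X+N\geq b_2].
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} to the endpoints $a<b$ of the support, with $b_1=b$ and $b_2=2b-a$. A cdf $F$ on $[a,b]$ has mean $b-\int_a^bF(w)\,dw$, so a strictly smaller cdf has a strictly larger mean.
\end{proof}

\section{Ruling out agreement at all cutoffs}
\label{sec:limit}

H's formula $F_{S|X}(z|x)=1-f_{Z|X}(z|x)$ applies only to $z\geq x$, because below $x$ its right side equals $1$. It thus gives the identity in Theorem~\ref{thm:main}(ii) for $z\geq b$, which includes the cutoffs he uses. The next lemma shows that, with his noise or the noise above, no other choice of $S$ would give the identity everywhere. The reason is that a very low realization of $Z$ excludes high values of $X$, and a value excluded by one cutoff is excluded by all higher cutoffs.

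\begin{lemma}
\label{lem:limit}
Let $X$ have support $[a,b]$ with $a<b$, and let $Z=X+\tilde\epsilon$ be an independent additive signal. Suppose the support of $\tilde\epsilon$ has a finite minimum $e$, and $f=0$ below $e$. Then no signal $S$ satisfies $F_{X|S}(\cdot|S\geq z)=F_{X|Z}(\cdot|z)$ at every $z$ where the right side is defined.
\end{lemma}
\begin{proof}
Fix $w\in(a,b)$. Since $\Pr(Z<w+e)>0$, the posterior is defined at some $z_1<w+e$, and it gives probability zero to $X>w$. The event $X>w$ has positive probability and a.s.\ implies $Z>w+e$, so the posterior at some $z_2>w+e$ gives it positive probability. The identity at $z_1$ and $z_2$ would imply
\[
\Pr(X>w,\ S\geq z_1)=0<\Pr(X>w,\ S\geq z_2),
\]
which is impossible because $z_1<z_2$.
\end{proof}

\section{Noise unbounded on both sides}
\label{sec:all}

With unbounded noise, H's theorem holds even if the identity is required at every real cutoff and the pdf is required to have a unique mode. The signal $S$ below is not additive, which H's statement permits.

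\begin{thm}
\label{thm:all}
Given $a<b$, there are a continuous symmetric pdf $f$, strictly decreasing on $[0,\infty)$, and conditional distributions $F_{S|X}(\cdot|x)$, $x\in[a,b]$, with the following property. For any $X$ with values in $[a,b]$ and the independent additive signal $Z$ with noise pdf $f$,
\begin{enumerate}
\item[(i)] $F_{X|Z}(w|z_1)<F_{X|Z}(w|z_2)$ whenever $b\leq z_1<z_2$ and $0<F_X(w)<1$;
\item[(ii)] $F_{X|S}(\cdot|S\geq z)=F_{X|Z}(\cdot|z)$ for all $z\in\mathbb{R}$.
\end{enumerate}
\end{thm}
\begin{proof}
Again take $a=0$ and $b=1$. Let $f(t):=(2+|t|)^{-2}$, which integrates to $1$.

The posterior at $z_1$ is obtained by reweighting the posterior at $z_2$ with
\[
r(x):=\frac{f(z_1-x)}{f(z_2-x)}=\left(1+\frac{z_2-z_1}{2+z_1-x}\right)^2,
\]
which strictly increases on $[0,1]$. The events $X\leq w$ and $X>w$ both have positive mass. Reweighting multiplies the first mass by at most $r(w)$ and the second by more than $r(w)$. The odds of $X\leq w$ therefore strictly fall, proving (i).

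For (ii), set
\[
G_x(z):=\max\{1,2-z\}^2f(z-x)=\left(\frac{\max\{1,2-z\}}{2+|z-x|}\right)^2.
\]
For $z\leq x$, the fraction equals $1-x/(2+x-z)$, which weakly decreases in $z$ and tends to $1$ as $z\to-\infty$. For $z\geq x$, its numerator weakly decreases and its denominator increases to infinity. Thus $F_{S|X}(\cdot|x):=1-G_x$ is a continuous cdf. At each $z$, the likelihood $\Pr(S\geq z|X=x)=G_x(z)$ is a positive multiple of $f(z-x)$, with a factor that does not depend on $x$, so the posteriors coincide.
\end{proof}

Part (i) is an instance of the reversal for thick-tailed noise in H's Corollary~8, proved here by the standard likelihood ratio argument \citep{milgrom1981}. For $z\geq1$, the definition of $S$ is H's formula. The added step is the factor $\max\{1,2-z\}^2$, which extends that formula to the whole line without affecting any posterior.

\section{Discussion}

H derives the bias of screening from a reversal of posteriors. Theorem~\ref{thm:main} shows that the opposite direction is shorter, because the screening noise may be discrete and the dominance then reduces to a comparison of two acceptance probabilities. Two values are the fewest possible for $N$. If $N$ is constant, a higher cutoff only removes the lowest accepted values of $X$, which cannot worsen the accepted distribution.

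\appendix
\section{A note on Theorem 6 in H}

The comparison of odds also shortens H's other theorem, and avoids its use of Dirac delta functions for atoms of the prior. Suppose $f_{Z|X}$ is positive and differentiable in $z$, and that, as in H's proof, differentiation under the integral sign is valid. Suppose $h(z|x):=\partial_z\ln f_{Z|X}(z|x)$ weakly decreases in $x$. If $F_X(w)\in\{0,1\}$, then $F_{X|Z}(w|z)$ is constant in $z$. Otherwise, write
\[
A(z):=\mathbb{E}[f_{Z|X}(z|X)\mathbf{1}_{X\leq w}],\qquad B(z):=\mathbb{E}[f_{Z|X}(z|X)\mathbf{1}_{X>w}].
\]
Then $F_{X|Z}(w|z)=A/(A+B)$, and
\[
\partial_zF_{X|Z}(w|z)=\frac{AB}{(A+B)^2}\left(\frac{A'}{A}-\frac{B'}{B}\right).
\]
The ratios $A'/A$ and $B'/B$ are weighted averages of $h(z|x)$ over $x\leq w$ and $x>w$, respectively. The derivative is therefore nonnegative, and it is positive if $h(z|\cdot)$ strictly decreases.

\end{document}
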